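\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\RBV}{\mathcal{R}\mathrm{BV}^2}
\newcommand{\RTV}{\mathcal{R}\mathrm{TV}^2}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cost}{\mathsf{C}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title{Do Deep ReLU Networks Solve\\ Continuous-Domain Inverse Problems?\\ Limits of the Deep Representer Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

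\begin{document}
\maketitle

\begin{abstract}
Parhi and Nowak proved that fitting finitely many point samples over compositions of Radon-domain bounded variation functions always has a solution that is a finite-width deep ReLU network. For splines and for shallow networks, such representer theorems hold for general linear measurements. We show that the deep theorem has no such extension. Consider any input dimension $d\ge2$ and any nonnegative blur whose support is compact with nonempty interior, however small. We construct finitely many blurred samples such that, for every depth $L\ge2$ and all bottleneck dimensions, every solution is a nonaffine quadratic on some ball. Hence no network of finite width is optimal. We then determine the price of finite width for $d\ge4$. With only five linear measurements, the best network of width $K$ can miss the optimal value by $K^{-(d+3)/(2d)}$, up to a logarithmic factor. This exponent is sharp when the bottleneck dimensions are at most $d$. Both lower bounds rest on an optimality certificate for the nonconvex deep problem that is uniform in the architecture.
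\end{abstract}

\section{Introduction}

In a continuous-domain inverse problem, a function $f:\R^d\to\R$ must be recovered from finitely many linear measurements $\langle\nu_n,f\rangle$, $n=1,\dots,N$. Supervised learning is the case in which every $\nu_n$ is a Dirac impulse. A physical sensor instead reports an average of $f$, for example over a pixel. One strength of variational spline theory is that it does not distinguish between these cases. Under total variation regularization there is a solution with at most $N$ knots, whichever admissible measurements are used~\cite{FJ,UFW}. The same holds for single-hidden layer networks with the rectified linear unit (ReLU), where neurons play the role of knots~\cite{PN21}.

Parhi and Nowak~\cite{PN22} carried this theory over to deep networks. They considered compositions $f^{(L)}\circ\cdots\circ f^{(1)}$ of maps $f^{(\ell)}:\R^{d_{\ell-1}}\to\R^{d_\ell}$ with second-order bounded variation in the Radon domain, and regularized the sum of the norms of these maps. Given $N$ point samples, they showed that some solution is a ReLU network with at most $Nd_\ell$ neurons in layer $\ell$. Their proof follows each data point through the layers, so it is specific to point samples. One might expect this restriction to be technical, especially for averages over very small sets.

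This paper shows that the restriction is essential. The reason is that a hidden ReLU turns finitely many averages into infinitely many constraints. Write $\rho=\max\{0,\cdot\}$. If both $g$ and $\rho\circ g$ have mean zero on a pixel, then $g$ vanishes on the whole pixel. The difficulty is to make every global minimizer of a nonconvex problem, over an arbitrary architecture, fall into this trap.

\subsection{Contributions}
We keep the function spaces and the regularizer of~\cite{PN22} and change only the measurements. We obtain the following results.
\begin{enumerate}
\item We show that arbitrarily small blur destroys the deep representer theorem (Theorem~\ref{thm:blur}). For every $d\ge2$ there are finitely many blurred samples for which solutions exist, but none is piecewise linear. The same sample locations work for all depths $L\ge2$ and all bottleneck dimensions, and their number does not grow as the blur shrinks.
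\item We find the best possible approximate representer theorem for $d\ge4$, up to a logarithmic factor (Theorem~\ref{thm:rate}). For bottleneck dimensions at most $d$, the worst-case suboptimality of width $K$ has order $K^{-(d+3)/(2d)}$, already for $N=5$. This is also the rate for approximating an arbitrary layer uniformly. In the worst case, having finitely many measurements therefore does not improve the exponent at all.
\item We develop a dual certificate for the deep problem (Proposition~\ref{prop:rigid}). It gives an exact lower bound on the regularizer. It also shows that a network that nearly attains this bound is close to a monotone function of one coordinate of its first layer.
\end{enumerate}

\subsection{Connections to neural representations in imaging}
Coordinate-based networks are commonly fit to blurred, tomographic, or Fourier data~\cite{JP,NO25}. For point samples, training a sufficiently wide network with the regularizers of~\cite[Section~4]{PN22} is equivalent to solving the function-space problem, and further width cannot lower the optimal objective value. Our results show that this guarantee can be lost as soon as the forward model integrates over pixels, even for two-dimensional images.

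\subsection{Related work}
Deep representer theorems are now known for learned activation functions~\cite{Unser}, vector-valued variation spaces~\cite{SPLN}, neural reproducing kernel Banach spaces~\cite{BDRV}, deep variation spaces~\cite{NN}, and the native spaces of weight decay~\cite{OP}. All of them concern point samples. So do the lower bounds on width in~\cite{JGHG}, which are necessarily finite. For general measurements, the closest results are convex. These include the shallow theorem of~\cite{PN21}, the extreme point theorems of~\cite{Boyer,BC}, and the work of Najaf and Ongie~\cite{NO24,NO25} on Fourier samples of shallow networks with fixed Fourier features, in which deeper networks are studied empirically. We are not aware of an earlier example in which finitely many linear measurements force infinite width in the deep problem, or of a lower bound on the resulting optimality gap.

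Several of our tools are borrowed. Dual certificates are standard in convex recovery of measures~\cite{CFG}. It is classical that a vanishing sum of ridge functions with distinct directions has polynomial profiles~\cite{Pinkus}. The preference of norm-minimizing deep networks for low rank is studied in~\cite{Jacot,TVS}. Our upper bound is a short consequence of the uniform approximation theorem of Siegel~\cite{Siegel}, which refines work of Matou\v{s}ek~\cite{Matousek}. The exponent $(d+3)/(2d)$ is known to be optimal for approximating a whole function~\cite{BLM,SX}. That fact alone says nothing about finitely many measurements, since for $L=1$ the gap is zero once $K>N$. Our lower bound uses random signs together with chaining for offset Rademacher processes~\cite{LRS}.

\subsection{Roadmap}
Section~\ref{sec:prelim} recalls the function spaces and formulates the inverse problems. Section~\ref{sec:blur} introduces the certificate and proves the result for blurred samples. Section~\ref{sec:rate} treats networks of a given width. The proofs of three technical statements are given in the appendices.

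\section{Preliminaries}\label{sec:prelim}
We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed Euclidean ball, and $e_k$ for a canonical basis vector. Lipschitz constants refer to Euclidean norms. We identify a finite signed measure $\mu$ with the functional $f\mapsto\langle\mu,f\rangle$, and write $\|\mu\|$ for its total variation. Functionals act on vector-valued maps coordinate by coordinate.

\subsection{Single-hidden layer networks}
Let $\RBV(\R^n)$ be the space of functions of at most linear growth whose second-order total variation in the Radon domain, $\RTV$, is finite~\cite{PN21}. As in~\cite{PN22}, its norm is
\[
\|g\|:=\RTV(g)+|g(0)|+\sum_{k=1}^n|g(e_k)-g(0)|.
\]
The norm of a vector-valued map is the sum of the norms of its coordinates. A map \emph{has at most $K$ neurons} if it is an affine map plus $\sum_{k=1}^Kv_k\,\rho(w_k^\T x-b_k)$. If the $v_k$ are scalars, $|w_k|=1$, and the hyperplanes are distinct, then its seminorm $\RTV$ equals $\sum_k|v_k|$.

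\begin{definition}
A \emph{unit} on $\R^n$ is a function $a(z)=\pm z_k$, or a function
\begin{equation}\label{eq:unit}
a(z)=\tfrac{s}{2}\,|w^\T z-b|+c^\T z+c_0,\qquad s=\pm1,\quad |w|=1,\quad |c|\le\tfrac12.
\end{equation}
A unit is \emph{anchored} if it is $\pm z_k$, or if it has the form \eqref{eq:unit} and vanishes at $0,e_1,\dots,e_n$.
\end{definition}

Every unit is $1$-Lipschitz, and the two gradients of \eqref{eq:unit} differ by a vector of length one. Each triple $(s,w,b)$ determines exactly one anchored unit, with $c_k=s(|b|-|w_k-b|)/2$. This unit equals $s\rho(w^\T z-b)$ if $0,e_1,\dots,e_n$ lie in the half-space $w^\T z\le b$.

\begin{proposition}[{see \cite[Lemma~2.5 and Appendices~A and~D]{PN22}}]\label{prop:rep}
A function $g$ lies in $\RBV(\R^n)$ if and only if $g=g(0)+\int a\,d\pi(a)$ for a finite nonnegative measure $\pi$ on the anchored units. In that case $\|g\|=|g(0)|+\min_\pi\|\pi\|$. Every norm-bounded sequence has a locally uniformly convergent subsequence, and the norm is lower semi-continuous under this convergence.
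\end{proposition}

The last sentence combines weak$^*$ compactness of balls, weak$^*$ continuity of point evaluations, and the uniform Lipschitz bound.

\begin{proposition}[{special case of \cite[Theorem~2]{Siegel}}]\label{prop:siegel}
For every probability measure $\mu$ on $\Sph^{n-1}\times[-1,1]$ and every $K\ge1$, there is a probability measure $\mu'$ on at most $K$ points such that
\[
\sup_{|z|\le1}\Big|\int\rho(w^\T z-b)\,d(\mu-\mu')(w,b)\Big|\le C_nK^{-\frac{n+3}{2n}}.
\]
\end{proposition}

\begin{lemma}\label{lem:approx}
For every ball $B\subset\R^n$ there is a constant $C$ with the following property. For $g\in\RBV(\R^n)$ and $K\ge2$, some $g_K$ with at most $K$ neurons satisfies
\[
\max\Big\{\sup_B|g-g_K|,\ \|g_K\|-\|g\|\Big\}\le C\|g\|K^{-\frac{n+3}{2n}}.
\]
\end{lemma}
\begin{proof}
Enlarge $B$ so that it is centered at $0$ and contains every $e_k$. On $B$, the function $g$ is affine plus $\int\rho(w^\T z-b)\,d(\mu_+-\mu_-)$. Here $\mu_\pm\ge0$ are carried by hyperplanes that meet $B$, and $\|\mu_+\|+\|\mu_-\|\le\RTV(g)$. After rescaling, apply Proposition~\ref{prop:siegel} to each of $\mu_\pm$ with $\lfloor K/2\rfloor$ points. The seminorm does not increase, and the other terms of the norm are controlled by the uniform error.
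\end{proof}

\subsection{Deep networks and linear measurements}
An \emph{architecture} consists of a depth $L$ and positive integers $d_0=d$, $d_1,\dots,d_{L-1}$, $d_L=1$. We call $d_1,\dots,d_{L-1}$ the \emph{bottleneck dimensions}. A \emph{network} is a tuple of maps $f^{(\ell)}\in\RBV(\R^{d_{\ell-1}};\R^{d_\ell})$, so its layers may have infinite width. We write $f$ both for the tuple and for the composition $f^{(L)}\circ\cdots\circ f^{(1)}$. Put
\[
\cost(f):=\sum_{\ell=1}^L\|f^{(\ell)}\|,\qquad P(f):=\prod_{\ell=1}^L\|f^{(\ell)}\|.
\]
Then $f$ is $P(f)$-Lipschitz, and $\cost(f)\ge LP(f)^{1/L}$ by the AM--GM inequality.

Let $\nu_1,\dots,\nu_N$ be compactly supported finite signed measures, and let $\V f:=(\langle\nu_n,f\rangle)_{n=1}^N$. Given $y\in\R^N$ and $\lambda>0$, we study the problems
\begin{gather}
\min_f\ \cost(f)\quad\text{subject to}\quad\V f=y,\label{eq:interp}\\
\min_f\ J(f),\qquad J(f):=|y-\V f|^2+\lambda\,\cost(f).\label{eq:reg}
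\end{gather}
For Dirac impulses, \cite[Theorem~3.2]{PN22} gives a solution with at most $Nd_\ell$ neurons in layer $\ell$. For general measurements, the usual convexity argument still applies to the last layer.

\begin{lemma}\label{lem:last}
The last layer of any network can be replaced by one with at most $N+1$ neurons, without changing $\V f$ or increasing $\cost(f)$.
\end{lemma}
\begin{proof}
Write $f=f^{(L)}\circ F$. By Proposition~\ref{prop:rep}, $\V f=f^{(L)}(0)\,\V1+\int\V(a\circ F)\,d\pi(a)$. The mean of an integrable random vector in $\R^N$ lies in the convex hull of its values. By Carath\'eodory's theorem, $\pi$ can therefore be replaced by a measure of the same mass on $N+1$ units.
\end{proof}

In particular, finite width always suffices when $L=1$.

\section{Failure of the Representer Theorem for Blurred Samples}\label{sec:blur}
Given a compactly supported probability measure $\nu$, the \emph{blurred sample} of $f$ at $x$ is
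\[
\bar f(x):=\int f(x+v)\,d\nu(v).
\]
Our first main result is the following.

\begin{theorem}\label{thm:blur}
Let $d\ge2$, and let $\nu$ be a probability measure with $B(0,r_0)\subset\supp\nu\subset B(0,r)$ for some $0<r_0\le r$. There are an operator $\V$ consisting of $N\le300d+30r/r_0$ blurred samples, a ball, and a polynomial of degree exactly two such that the following hold for every architecture with $L\ge2$.
\begin{enumerate}
\item For some $y$ that does not depend on the architecture, problem \eqref{eq:interp} has a solution, and every solution equals this polynomial on this ball.
\item For every sufficiently small $\lambda>0$, there is a $y$ for which the same conclusion holds for problem \eqref{eq:reg}.
\end{enumerate}
In particular, no solution is realizable by a ReLU network with finitely many neurons.
\end{theorem}

\begin{remark}
Up to a translation, the theorem covers averages over cubes and balls, and every nonzero, nonnegative, continuous, compactly supported point spread function. The bound on $N$ is invariant under dilations of $\nu$. Thus the theorem applies with fixed $N$ along a sequence of blurs that converges to the Dirac impulse.
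\end{remark}

\begin{remark}
The data are specially constructed, but for each $K$ the failure of width $K$ persists on an open set of data. Indeed, layers of bounded norm with at most $K$ neurons form a compact set under locally uniform convergence, since anchored units tend to zero as $|b|\to\infty$. The infimum of $J$ at width $K$ is therefore attained, and so it strictly exceeds the unrestricted minimum. Both values are continuous in $y$.
\end{remark}

The proof has two stages. First, a certificate forces every solution to be a monotone function of a sum of five ridge functions. Then further samples force four of these ridge functions to cancel on an open set, which makes their profiles quadratic.

\subsection{A certificate for deep networks}\label{sec:cert}
In this subsection and the next, we assume only that $0\in\supp\nu\subset B(0,r)$, so that both can be reused in Section~\ref{sec:rate}. Put $R:=8r$ and $\beta:=1/200$. For a large parameter $T$, define
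\begin{gather*}
p:=Te_1,\qquad o:=2Te_1,\qquad q:=3Te_1,\\
t_0:=T+\min_{v\in\supp\nu}v_1,\qquad t_1:=3T+\max_{v\in\supp\nu}v_1,\\
\Omega:=\{x:|x_1-2T|\le T/20,\ |x-x_1e_1|\le T/20\}\subset B(o,T/10).
\end{gather*}
We use the four affine functions
\[
\xi_i(x):=x_2-\beta T-i\beta x_1,\qquad i=0,1,2,3,
\]
which satisfy $1\le|\nabla\xi_i|\le1.001$. They all vanish at $x^\circ:=\beta Te_2$, and any two of them differ by more than $1.9\beta T$ on $\Omega$.

After division by $T$, the set $\Omega$ and the hyperplanes $\{\xi_i=0\}$ do not depend on $T$. Each hyperplane meets the interior of $\Omega$. In this intersection choose points $\zeta_{ij}$, $j=1,\dots,16d$, such that the $\zeta_{ij}/T$ do not depend on $T$ and any $d$ points with the same $i$ are affinely independent. For large $T$, the balls $B(\zeta_{ij},8R)$ lie in $\Omega$.

\begin{definition}
A \emph{probe} is a finite signed measure $\omega$ on $B(0,4R)$ that annihilates affine functions and satisfies $0\le\langle\omega,\rho(w^\T\cdot-b)\rangle\le1$ for all $(w,b)\in\Sph^{d-1}\times\R$.
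\end{definition}

Given probes $\omega_0,\dots,\omega_3$, our certificate is $\Lambda:=S+\eta$, where
\[
S(f):=\frac{\bar f(q)-\bar f(p)}{2T},\qquad
\eta_i(f):=\frac{(-1)^i}{16d}\sum_{j=1}^{16d}\langle\omega_i,f(\zeta_{ij}+\cdot)\rangle,\qquad
\eta:=\sum_{i=0}^3\eta_i.
\]
Thus $S$ measures a slope over a long segment, while $\eta_i$ detects neurons near $\{\xi_i=0\}$. Call $(w,b)\in\Sph^{d-1}\times\R$ \emph{$i$-aligned} if
\[
\big|w^\T x-b-\xi_i(x)/|\nabla\xi_i|\big|\le\beta T/100\qquad\text{for all }x\in B(0,4T).
\]

\begin{lemma}\label{lem:shallow}
The following hold for all sufficiently large $T$.
\begin{enumerate}
\item Every anchored unit $a$ satisfies $|\Lambda(a)|\le1$. Also, $|\eta(\rho(x_1-b))|\le1/4$ for every $b\in\R$.
\item If $g\in\RBV(\R^d)$ and $\|g\|\le\Lambda(g)$, then
\[
g(x)=\varphi(x_1)+\sum_{i=0}^3(-1)^i\int\rho(w^\T x-b)\,d\mu_i(w,b).
\]
Here $\varphi$ is nondecreasing and has slope $S(g)$ on $[t_0,t_1]$. Each $\mu_i$ is nonnegative, has mass $\eta_i(g)$, and is carried by $i$-aligned pairs with $\eta_i((-1)^i\rho(w^\T\cdot-b))=1$.
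\end{enumerate}
\end{lemma}

Lemma~\ref{lem:shallow} is proved in Appendix~\ref{app:shallow}. We now fix such a $T$. We also take $T/(1+r)$ larger than an absolute constant, which we use without further comment to compare $1$, $r$, and $R$ with $\beta T$. The next result extends the certificate to deep networks.

\begin{proposition}\label{prop:rigid}
There is a $\vartheta\in(0,1)$, independent of the architecture, with the following property. Let $f$ be a network with $L\ge2$, $P:=P(f)>0$, and $S(f)\ge(1-\vartheta)P$. Then
\[
\Delta:=P-\Lambda(f)\ge0.
\]
Moreover, there are a scalar multiple $g$ of one coordinate of $f^{(1)}$, and a nondecreasing $1$-Lipschitz function $\psi:\R\to\R$ with slope one on $g(\Omega)$, such that
\[
\|g\|\le P\le\Lambda(g)+2\Delta,\qquad |f(x)-\psi(g(x))|\le200\,\Delta\,|x-o|\quad\text{for all }x\in\R^d.
\]
\end{proposition}

Proposition~\ref{prop:rigid} is proved in Appendix~\ref{app:rigid}. The idea is that a kink of a deeper layer inside $\Omega$ wastes about half of the slope measured by $S$, which is more than it can gain from $\eta$.

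\subsection{The candidate solution}\label{sec:cand}
Put $\eps:=\min\{\vartheta/20,1/100\}$, $m_i:=\eps\binom3i|\nabla\xi_i|$, and $P^\star:=1+\sum_im_i\le1+9\eps$. Since $(1-\vartheta)(1+10\eps)\le1-\eps$,
\begin{equation}\label{eq:applies}
\text{Proposition~\ref{prop:rigid} applies whenever }S(f)\ge1-\eps\text{ and }P(f)\le1+10\eps.
\end{equation}
Define
\begin{gather*}
H(t):=\frac1{2R}\int_{-R}^R\rho(t-b)\,db,\qquad h^\star:=\sum_{i=0}^3(-1)^i\binom3iH\circ\xi_i,\\
g^\star(x):=\rho(x_1-t_0)+\eps h^\star(x),\qquad f^\star:=\rho\circ g^\star.
\end{gather*}
The function $H(t)$ equals $0$ for $t\le-R$, equals $(t+R)^2/(4R)$ for $|t|\le R$, and equals $t$ for $t\ge R$. We will examine $h^\star$ on the ball $U:=B(x^\circ,4r)$ and near the two points
\[
x^+:=-Te_1+\tfrac12\beta Te_2,\qquad x^-:=-Te_1-\tfrac32\beta Te_2.
\]
We have $|\xi_i|\le R$ on $U$, $\xi_i(x^+)=(i-\frac12)\beta T$, and $\xi_i(x^-)=(i-\frac52)\beta T$. Third differences annihilate polynomials in $i$ of degree at most two, so
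\begin{equation}\label{eq:hstar}
h^\star=0\text{ on }U,\qquad h^\star=-\xi_0>0\text{ on }B(x^+,r),\qquad h^\star=-\xi_3<0\text{ on }B(x^-,r).
\end{equation}
All neurons of $g^\star$ vanish at $0,e_1,\dots,e_d$, and hence $\|g^\star\|\le P^\star$. The neurons of $h^\star$ also vanish within distance $r$ of $p$, $o$, and $q$. It follows that $S(f^\star)=1$ and $g^\star(o)\ge T$. As $g^\star$ is $2$-Lipschitz, it is positive on $\Omega$, so $f^\star=g^\star$ there.

\begin{lemma}\label{lem:realize}
If $\|g\|\le P^\star$, then in every architecture with $L\ge2$ there is a network $f=\rho\circ g$ with $\cost(f)\le L(P^\star)^{1/L}$.
\end{lemma}
\begin{proof}
Let $s=(P^\star)^{1/L}$. Take $f^{(1)}=-(s/P^\star)g\,e_1$, take $f^{(\ell)}(z)=sz_1e_1$ for $1<\ell<L$, and take $f^{(L)}(z)=s\rho(-z_1)$. Each layer has norm at most $s$.
\end{proof}

The next lemma lets us pass from interpolation to the regularized problem.

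\begin{lemma}\label{lem:penalty}
Let $\alpha,z^\star\in\R^N$ and $\varrho>0$ satisfy $\alpha^\T z^\star=P^\star$ and $\varrho|\alpha|\le\eps$. Put
\[
y:=z^\star+\tfrac\lambda2(P^\star)^{1/L-1}\alpha,\qquad G(z):=|y-z|^2+\lambda L(\alpha^\T z)^{1/L}.
\]
For all sufficiently small $\lambda>0$, the point $z^\star$ is the unique minimizer of $G$ on $B(z^\star,\varrho)$, and $|y-z|^2>G(z^\star)$ for all $z$ outside this ball.
\end{lemma}
\begin{proof}
We have $\nabla G(z^\star)=0$, and the Hessian of $G$ is $2I+O(\lambda)$ uniformly on the ball. Outside the ball, $|y-z|\ge\varrho-O(\lambda)$, whereas $G(z^\star)=O(\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blur}]
Let $\gamma_i:=\nabla\xi_i/|\nabla\xi_i|$, and define
\[
\langle\omega_i,f\rangle:=\frac{\bar f(3R\gamma_i)-\bar f(2R\gamma_i)}{R}-\frac{\bar f(-2R\gamma_i)-\bar f(-3R\gamma_i)}{R}.
\]
This is a difference of two chord slopes in the direction $\gamma_i$. It annihilates affine functions, and by convexity
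\begin{equation}\label{eq:dipole}
0\le\langle\omega_i,\rho(w^\T\cdot-b)\rangle\le|w^\T\gamma_i|.
\end{equation}
So $\omega_i$ is a probe. The middle term equals one when $w=\gamma_i$ and $|b|\le R$. Also, $H\circ\xi_k$ is affine on $B(\zeta_{ij},4R)$ when $k\ne i$. Therefore $\eta_i(f^\star)=m_i$ and $\Lambda(f^\star)=P^\star$.

Let $\mathcal T:=r_0\Z\cap[-3r,3r]$, and let $\V$ consist of the blurred samples at the following points:
\begin{itemize}
\item $p$, $q$, $x^+$, and $x^-$;
\item $\zeta_{ij}\pm2R\gamma_i$ and $\zeta_{ij}\pm3R\gamma_i$, for all $i$ and $j$;
\item $\zeta_{i1}+te_2$, for all $i$ and all $t\in\mathcal T\cup\{6R,7R\}$;
\item $x^\circ+te_2$, for all $t\in\mathcal T$.
\end{itemize}
There are at most $256d+17+30r/r_0$ of them. The functionals $S$ and $\eta_i$ are linear combinations of these samples. Put $z^\star:=\V f^\star$, and consider \eqref{eq:interp} with $y=z^\star$.

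\emph{Step 1: the form of a solution.}
Let $f$ be feasible with $\cost(f)\le L(P^\star)^{1/L}$. Then $P(f)\le P^\star$, $S(f)=1$, and $\Lambda(f)=P^\star$. By \eqref{eq:applies} and Proposition~\ref{prop:rigid}, $P(f)=P^\star$, and so $\cost(f)=L(P^\star)^{1/L}$. Together with Lemma~\ref{lem:realize}, this shows that $f^\star$ is a solution and that every solution has $\Delta=0$.

Every solution is therefore of the form $f=\psi\circ g$, with $\|g\|=\Lambda(g)=P^\star$. Here we used that $\Lambda(g)\le\|g\|$ by Lemma~\ref{lem:shallow}. Since $f-g$ is constant on $\Omega$, we have $\eta_i(g)=m_i$, and hence $S(g)=1$. Now apply the second part of Lemma~\ref{lem:shallow}. By \eqref{eq:dipole} and alignment, $\mu_i$-almost every pair has $w=\gamma_i$, and its hyperplane meets $B(\zeta_{i1},4R)$. Thus
\[
g(x)=\varphi(x_1)+\sum_{i=0}^3h_i(\xi_i(x)),
\]
where $h_i$ is $m_i$-Lipschitz, vanishes on $(-\infty,-5R]$, and is affine on $[5R,\infty)$.

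Subtract a constant from $g$, and shift $\psi$ accordingly, so that $\varphi(t_0)=0$. Then $\varphi(t)=t-t_0$ on $[t_0,t_1]$, and $g=x_1-t_0$ on the supports of the samples at $p$ and $q$. Since $\psi$ is $1$-Lipschitz, $S(f)=1$ forces it to have slope one on $[0,t_1-t_0]$. The sample at $p$ then gives $\psi(0)=0$. Hence
\begin{equation}\label{eq:psi}
\psi(t)=t\text{ on }[0,t_1-t_0],\qquad\psi\le\rho\text{ on }\R.
\end{equation}
As $g(o)\in[0,t_1-t_0]$, we also obtain $f=g$ on $\Omega$.

\emph{Step 2: the blurred profiles.}
Put
\[
E_i:=h_i-\eps(-1)^i\binom3iH,\qquad\bar E_i(t):=\int E_i(t+\nabla\xi_i^\T v)\,d\nu(v).
\]
On $\Omega$ we have $f-f^\star=\sum_iE_i\circ\xi_i$. We claim that for each $i$,
\begin{equation}\label{eq:profiles}
\bar E_i=0\text{ on }\mathcal T,\qquad E_i(t)=0\text{ for }|t|\ge5R.
\end{equation}
Suppose this holds for all indices below $i$. On $B(\zeta_{i1},8R)$ we have $\xi_k\ge5R$ for $k<i$ and $\xi_k\le-5R$ for $k>i$. So $f-f^\star=E_i\circ\xi_i$ on that ball. The samples at $\zeta_{i1}+te_2$ now give $\bar E_i(t)=0$ for $t\in\mathcal T\cup\{6R,7R\}$. The last two equations show that the affine function $E_i|_{[5R,\infty)}$ is zero. This proves \eqref{eq:profiles} by induction.

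\emph{Step 3: the hidden ReLU.}
By \eqref{eq:profiles}, $g=\varphi(x_1)+\eps h^\star$ on $B(x^\pm,r)$, and $\varphi\le0$ there. By \eqref{eq:hstar} and \eqref{eq:psi},
\[
f\le\rho(\varphi(x_1)+\eps h^\star)\le\eps h^\star=f^\star\qquad\text{on }B(x^+,r).
\]
The blurred samples of $f$ and $f^\star$ at $x^+$ agree, and $0\in\supp\nu$. So equality holds at $x^+$, which gives $\varphi(-T)=0$. By monotonicity, $\varphi=0$ on $[-T,t_0]$.

On $B(x^-,r)$ we have $g<0$, so $f\le0=f^\star$. The same argument gives $f(x^-)=0$. Since $g(x^-)=-\eps\beta T/2$, monotonicity shows that $\psi=0$ on $[-\eps\beta T/2,0]$. Finally, $|g|\le6R\sum_im_i<\eps\beta T/2$ on $U$. We conclude that
\[
f=\rho\circ g\quad\text{and}\quad g=\sum_{i=0}^3E_i\circ\xi_i\qquad\text{on }U.
\]

\emph{Step 4: cancellation.}
Let $t\in\mathcal T$. The blurred sample of $\rho\circ g$ at $x^\circ+te_2$ is zero, because $f^\star=0$ on $U$. The blurred sample of $g$ at that point is $\sum_i\bar E_i(t)$, which is zero by \eqref{eq:profiles}. Since $|g|=2\rho\circ g-g$, the function $g$ vanishes on $B(x^\circ+te_2,r_0)$.

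On the interiors of these balls, apply $\prod_{i=1}^3(\partial_1+i\beta\partial_2)$ in the sense of distributions. This operator annihilates $E_i\circ\xi_i$ for $i\ge1$ and maps $E_0\circ\xi_0$ to $6\beta^3E_0'''\circ\xi_0$. Hence $E_0'''=0$ on the interval $\bigcup_{t\in\mathcal T}(t-r_0,t+r_0)$, which contains $[-3r,3r]$.

So $E_0$ is a polynomial of degree at most two on $[-3r,3r]$. On $[-2r,2r]$, the function $\bar E_0$ is then a polynomial with the same leading term, and it vanishes at $0$ and $\pm r_0$. Therefore $E_0=0$ on $[-3r,3r]$, and
\[
f(x)=f^\star(x)=x_1-t_0+\frac{\eps}{4R}(x_2-\beta T+R)^2\qquad\text{on }B(\zeta_{01},3r).
\]
This proves the first part.

\emph{Step 5: the regularized problem.}
Write $\Lambda=\alpha^\T\V$. Choose $\varrho\le\eps/|\alpha|$ so small that $|\V f-z^\star|\le\varrho$ implies $S(f)\ge1-\eps$. Any such $f$ satisfies $\Lambda(f)\le1+10\eps$, and so $P(f)\ge\Lambda(f)$ by \eqref{eq:applies}. Take $\lambda$ and $y$ from Lemma~\ref{lem:penalty}. If $|\V f-z^\star|\le\varrho$, then $J(f)\ge G(\V f)\ge G(z^\star)$. Otherwise $J(f)>G(z^\star)$. Since $J(f^\star)=G(z^\star)$, the solutions of \eqref{eq:reg} are exactly the solutions of the interpolation problem above.
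\end{proof}

\section{Applications to Training Networks of a Given Width}\label{sec:rate}
Since no finite width need be optimal, we ask how close to optimal a given width must come. Let $J_\infty$ be the infimum in \eqref{eq:reg}, and let $J_K$ be the infimum over networks with at most $K$ neurons in each layer. For a ball $B\subset\R^d$, data $y\in\R^N$, and $\lambda>0$, define the worst-case gap
\[
\Gamma(K):=\sup\big\{J_K-J_\infty:\ \supp\nu_n\subset B,\ \|\nu_n\|\le1,\ n=1,\dots,N\big\}.
\]

\begin{theorem}\label{thm:rate}
Let $L\ge2$.
\begin{enumerate}
\item Suppose that $d_\ell\le d$ for $1\le\ell\le L-2$. For all $B$, $y$, and $\lambda$, there is a constant $C$ such that for all large $K$,
\[
\Gamma(K)\le CK^{-\frac{d+3}{2d}}.
\]
\item Suppose that $d\ge4$. There are a ball $B$, data $y\in\R^5$, and constants $\lambda,c>0$ such that for all large $K$ and all bottleneck dimensions,
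\[
\Gamma(K)\ge cK^{-\frac{d+3}{2d}}(\log K)^{-11}.
\]
This remains true if only the first layer is restricted to $K$ neurons.
\end{enumerate}
\end{theorem}

\begin{remark}
When both parts apply, the width needed to come within $t$ of the optimal value is $t^{-2d/(d+3)}$ in the worst case, up to logarithmic factors. For $L=2$ this holds for every bottleneck dimension. In contrast, five point samples are fit optimally with $5d_\ell$ neurons in layer $\ell$. The lower bound also shows that no exponent better than the Monte Carlo exponent $1/2$ is valid in all dimensions.
\end{remark}

\begin{remark}
Only one of the five measures in the lower bound depends on $K$. All five may be taken to have smooth densities. Indeed, only networks with $\cost(f)\le|y|^2/\lambda$ matter. These are uniformly Lipschitz and locally uniformly bounded, so $J_K$ and $J_\infty$ change arbitrarily little under a sufficiently fine mollification.
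\end{remark}

For the lower bound we use Sections~\ref{sec:cert} and~\ref{sec:cand} with $\nu$ the Dirac impulse at $0$ and $r=1$. This time we need a probe that equals one on an open set of neurons. Let $\chi\in C_c^\infty(-3R,3R)$ be even, with $0\le\chi\le1$ and $\chi=1$ on $[-2R,2R]$.

We use the range and support theorems for the Radon transform~\cite[Chapter~I, Section~2]{Helgason}. Suppose that a smooth even function on $\Sph^{d-1}\times\R$ vanishes for $|t|\ge3R$, and that for each $k$ its $k$th moment in $t$ is the restriction of a homogeneous polynomial of degree $k$. Then it is the Radon transform of a smooth function supported in $B(0,3R)$. This applies to $(w,t)\mapsto\chi''(t)$, whose odd moments vanish and whose even moments are multiples of $|w|^k$. The resulting function $\omega$ annihilates affine functions, and
\[
\langle\omega,\rho(w^\T\cdot-b)\rangle=\int\chi''(t)\rho(t-b)\,dt=\chi(b).
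\]
We take $\omega_i=\omega$ for all $i$. This fixes $T$, $\eps$, the $m_i$, and $P^\star$ in terms of $d$.

For an integer $n$, let $X:=(x^\circ+n^{-1}\Z^d)\cap B(x^\circ,1)$ and $M:=|X|\asymp n^d$. Given signs $\sigma\in\{\pm1\}^X$, define
\[
W(f):=\frac1M\sum_{x\in X}\big(\sigma_x-\tfrac12\big)\big(f(x)-f(x^-)\big),\qquad
\mathcal E:=\sup_{\phi\in\mathcal H_K}\frac1M\sum_{x\in X}\big(\sigma_x-\tfrac12\big)\phi(x).
\]
Here $\mathcal H_K$ is the class of functions $\psi\circ g:U\to[0,4T]$ such that $\psi$ is $1$-Lipschitz, $\|g\|\le2$, and $g$ has at most $K$ neurons. Note that $\mathcal E\ge0$.

\begin{lemma}\label{lem:random}
Let $d\ge4$, let $K\ge1$, and let $n$ be large. There are signs $\sigma$ and a function $g_\sigma$ with $\|g_\sigma\|\le P^\star$ such that $f_\sigma:=\rho\circ g_\sigma$ satisfies $S(f_\sigma)=1$ and $\eta_i(f_\sigma)=m_i$ for all $i$, and
\[
W(f_\sigma)\asymp M^{-\frac{d+3}{2d}}(\log M)^{-1/2},\qquad
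\mathcal E\le CK^{\frac{d-3}{2d}}M^{-1}\log M.
\]
The constants and the threshold on $n$ depend only on $d$.
\end{lemma}

Lemma~\ref{lem:random} is proved in Appendix~\ref{app:random}.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For the first part, it suffices to consider networks with $\cost(f)\le|y|^2/\lambda$. Their layers are uniformly Lipschitz, and the successive images of $B$ lie in fixed balls. Apply Lemma~\ref{lem:approx} on slightly larger balls to each coordinate of each layer $\ell<L$, using $\lfloor K/d_\ell\rfloor$ neurons per coordinate. These layers have input dimension at most $d$. So $f$ changes by $O(K^{-(d+3)/(2d)})$ on $B$, and $\cost(f)$ increases by at most the same order. Then apply Lemma~\ref{lem:last} to the last layer.

For the second part, let $\kappa>0$ be a small constant, and put
\[
\V:=(S+\kappa W,\eta_0,\eta_1,\eta_2,\eta_3),\qquad z^\star:=(1,m_0,m_1,m_2,m_3),\qquad\alpha:=(1,1,1,1,1).
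\]

\emph{Step 1: the first layer is lower at $x^-$ than on $U$.}
We claim that there is a $\delta>0$ such that
\begin{equation}\label{eq:floor}
\|g\|\le\min\{2,\Lambda(g)+\delta\}\ \text{ and }\ \max_i|\eta_i(g)-m_i|\le\delta
\quad\Longrightarrow\quad g(x^-)\le\min_Ug.
\end{equation}
Otherwise, Proposition~\ref{prop:rep} yields a limit $g$ with $\|g\|\le\Lambda(g)$, $\eta_i(g)=m_i$, and $g(x^-)\ge\min_Ug$. Decompose $g$ by Lemma~\ref{lem:shallow}. Aligned neurons are at most $\beta T/50$ on $U$, so $g\ge\varphi(-T)-9\eps\beta T/50$ there. At $x^-$, the $i$-aligned neurons vanish for $i\le2$ and are at least $\beta T/3$ for $i=3$. So $g(x^-)\le\varphi(-T)-\eps\beta T/3$, a contradiction.

\emph{Step 2: an inequality for narrow networks.}
We claim that for sufficiently small $\kappa$ and $\varrho$, depending only on $d$, every network with at most $K$ neurons in its first layer satisfies
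\begin{equation}\label{eq:narrow}
|\V f-z^\star|\le\varrho\quad\Longrightarrow\quad P(f)\ge\alpha^\T\V f-\kappa\mathcal E.
\end{equation}
Take $\varrho|\alpha|\le\eps$. Then $\alpha^\T\V f\le1+10\eps$, so we may assume that $P(f)\le1+10\eps\le2$. Since $|x-x^-|\le2T$ on $U$, we have $|W(f)|\le6T$. Hence $S(f)\ge1-\varrho-6\kappa T\ge1-\eps$, and Proposition~\ref{prop:rigid} applies. In its notation, we must show that $\kappa W(f)\le\Delta+\kappa\mathcal E$.

This is immediate if $\Delta\ge6\kappa T$, so suppose that $\Delta<6\kappa T$. Since $\psi\circ g-g$ is constant on $\Omega$,
\[
|\eta_i(g)-m_i|\le\varrho+20T\|\eta_i\|\Delta.
\]
We also have $\|g\|\le\min\{2,\Lambda(g)+2\Delta\}$. So \eqref{eq:floor} applies when $\kappa$ and $\varrho$ are small. As $\psi$ is nondecreasing, $\psi\circ g-\psi(g(x^-))$ takes values in $[0,4T]$ on $U$ and belongs to $\mathcal H_K$. Thus $W(\psi\circ g)\le\mathcal E$. All points used by $W$ lie within $4T$ of $o$, so
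\[
W(f)\le\mathcal E+\tfrac32\cdot2\cdot200\Delta\cdot4T=\mathcal E+2400T\Delta.
\]
Taking $\kappa\le1/(2400T)$ proves \eqref{eq:narrow}.

\emph{Step 3: the gap.}
Fix $\lambda$ and $y$ by Lemma~\ref{lem:penalty}. They do not depend on $K$, $n$, $\sigma$, or the bottleneck dimensions. With the signs of Lemma~\ref{lem:random},
\[
\mathcal E/W(f_\sigma)\le C(K/M)^{\frac{d-3}{2d}}(\log M)^{3/2}.
\]
For large $K$ we can therefore choose $n$ so that $M\asymp K(\log K)^{3d/(d-3)}$ and $\mathcal E\le W(f_\sigma)/16$. Both $\mathcal E$ and $W(f_\sigma)$ then tend to zero as $K\to\infty$.

The derivative of $t\mapsto Lt^{1/L}$ is at most $2$ for $t\ge1/2$. By \eqref{eq:narrow} and Lemma~\ref{lem:penalty}, every network with at most $K$ neurons in its first layer therefore satisfies
\[
J(f)\ge G(z^\star)-2\lambda\kappa\mathcal E.
\]
On the other hand, $\V f_\sigma=z^\star+\kappa W(f_\sigma)e_1$. For large $K$, Lemma~\ref{lem:realize} gives
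\[
J_\infty\le G(z^\star)-\lambda(P^\star)^{1/L-1}\kappa W(f_\sigma)+\kappa^2W(f_\sigma)^2\le G(z^\star)-\tfrac14\lambda\kappa W(f_\sigma).
\]
Combining the two bounds,
\[
J_K-J_\infty\ge\tfrac18\lambda\kappa W(f_\sigma)\ge cK^{-\frac{d+3}{2d}}(\log K)^{-\frac{2d+3}{d-3}},
\]
and $(2d+3)/(d-3)\le11$ for $d\ge4$.

Finally, the five measures are supported in the interior of $B(0,4T)$, and their total variations are bounded by a constant $C_0$ independent of $K$. Dividing $\V$ and $y$ by $C_0$, and $\lambda$ by $C_0^2$, normalizes the measures and divides $J$ by $C_0^2$.
\end{proof}

\section{Conclusion}
We have shown that point sampling is an essential hypothesis of the deep representer theorem of~\cite{PN22}. With blurred samples, every solution can contain a quadratic piece, at every depth beyond one and for all bottleneck dimensions. For general measurements only an approximate representer theorem survives. We have determined its exponent when $d\ge4$ and the bottleneck dimensions are at most $d$.

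Several questions remain. We do not know the exponent for $d=2,3$, where Theorem~\ref{thm:blur} shows only that the gap can be positive at every width. We also do not know whether finite width suffices for generic data. Finally, our proofs concern the regularizer of~\cite{PN22}, and it would be of interest to find certificates for the deep norms of~\cite{NN,OP}.

\appendix

\section{Proof of Lemma~\ref{lem:shallow}}\label{app:shallow}
We begin with a fact that is also used in Appendix~\ref{app:rigid}. Given $F:\R^d\to\R^n$, call a unit $a$ \emph{steep for $F$} if $S(a\circ F)\ge3/5$.

\begin{lemma}\label{lem:steep}
Let $F$ be $1$-Lipschitz with $|F(o)-\frac12(F(p)+F(q))|\le T/50$, and let $a$ be steep for $F$. Then $a$ is affine on $B(F(o),T/10)$, which contains $F(\Omega)$. Its gradient $u$ on this ball satisfies $S(a\circ F)\le u^\T S(F)$. The same holds if $\nu$ is replaced in the definition of $S$ by any probability measure on $B(0,r)$.
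\end{lemma}
\begin{proof}
We may assume that $a$ has the form \eqref{eq:unit}. Put $t_p=w^\T F(p)-b$ and $t_q=w^\T F(q)-b$. Replacing $(w,b)$ by $(-w,-b)$ if necessary, assume that $t_p+t_q\ge0$.

Steepness gives $a(F(q))-a(F(p))\ge1.2T-2r$. The linear term of $a$ contributes at most $T$ to this difference. Hence $s(|t_q|-|t_p|)\ge0.4T-4r\ge0.3T$, which implies
\[
t_p+t_q\ge0.3T,\qquad s(t_q-t_p)\ge0.3T.
\]
The first inequality gives $w^\T F(o)-b\ge0.15T-0.02T>T/10$. So $a$ agrees on the ball with an affine function $\tilde a$, and $a(z)=\tilde a(z)+s\rho(b-w^\T z)$ everywhere. The second gives $s\,w^\T(F(q+v)-F(p+v))>0$ whenever $|v|\le r$. Therefore $S(s\rho(b-w^\T F))\le0$, and $S(a\circ F)\le S(\tilde a\circ F)=u^\T S(F)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shallow}]
Suppose that the hyperplane $\{w^\T x=b\}$ meets $d$ of the balls $B(\zeta_{ij},4R)$ with the same $i$. We claim that, for large $T$, one of $\pm(w,b)$ is $i$-aligned. If not, take counterexamples with $T\to\infty$ and pass to a limit of $(w,b/T)$. The limiting hyperplane contains $d$ affinely independent points $\zeta_{ij}/T$, so it is the rescaled hyperplane $\{\xi_i=0\}$. This convergence implies alignment, a contradiction.

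If neither of $\pm(w,b)$ is aligned for any $i$, then at most $d-1$ terms contribute to each $\eta_i$. Hence
\begin{equation}\label{eq:quarter}
|\eta(\rho(w^\T\cdot-b))|\le4\cdot\frac{d-1}{16d}\le\frac14.
\end{equation}
This applies in particular when $w=e_1$.

Now let $a$ be an anchored unit. There are three cases.
\begin{itemize}
\item Suppose that $a$ has the form \eqref{eq:unit} with $(w,b)$ $i$-aligned. Then $w^\T x<b$ at $0,e_1,\dots,e_d$ and on $B(p,r)\cup B(q,r)$. Also, the hyperplane misses $B(\zeta_{kj},4R)$ for $k\ne i$. So $a=s\rho(w^\T\cdot-b)$, $S(a)=0$, and $\eta_k(a)=0$ for $k\neq i$. Thus $\Lambda(a)=\eta_i(a)\in[-1,1]$, and the value $1$ requires $s=(-1)^i$.
\item Suppose that $a$ is not of this kind and $|S(a)|<3/5$. Then $|\Lambda(a)|<1$ by \eqref{eq:quarter}.
\item Suppose that $|S(a)|\ge3/5$. Lemma~\ref{lem:steep}, applied to $\pm a$ and the identity map, shows that $a$ is affine on $\Omega$. So all $\eta_i(a)$ vanish, and $\Lambda(a)=S(a)\in[-1,1]$.
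\end{itemize}
This proves the first part.

Suppose that $S(a)=1$. By Lemma~\ref{lem:steep}, one gradient of $a$ is $e_1$. If $a$ has the form \eqref{eq:unit}, this forces $c=e_1/2$ and $w=\pm e_1$, so the other gradient is $0$. In every case, $a$ is a nondecreasing function of $x_1$. Moreover, $a(q+v)-a(p+v)=2T$ for all $v\in\supp\nu$, so $a$ has slope one on $[t_0,t_1]$.

Finally, let $\pi$ be a minimal measure for $g$ in Proposition~\ref{prop:rep}. If $\|g\|\le\Lambda(g)$, then $\|\pi\|\le\int\Lambda(a)\,d\pi(a)$. So $\Lambda(a)=1$ for $\pi$-almost every $a$. Splitting $\pi$ according to the first and third cases gives the stated decomposition, with $g(0)$ absorbed into $\varphi$.
\end{proof}

\section{Proof of Proposition~\ref{prop:rigid}}\label{app:rigid}
\begin{proof}
Let $P_\ell=\prod_{k\le\ell}\|f^{(k)}\|$, with $P_0=1$. Replace layer $\ell$ by $z\mapsto f^{(\ell)}(P_{\ell-1}z)/P_\ell$. This divides $f$ by $P$, so it suffices to prove the claims for the rescaled network with $1$ in place of $P$. Each coordinate of each rescaled layer is a constant plus a nonnegative mixture of units. The total mass over all coordinates of a layer is at most one, and the units of the first layer are anchored. In particular, every layer is $1$-Lipschitz. Let $F_\ell$ be the composition of the first $\ell$ layers. Choose $\vartheta$ so that
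\[
\sqrt{2\vartheta}\le1/100,\qquad2T\sqrt\vartheta\,\|\eta\|\le1/100.
\]

\emph{Step 1: each $F_\ell$ is nearly an affine function of $x_1$ on $\Omega$.}
Since $S(f)\ge1-\vartheta$, there is a $v\in\supp\nu$ such that $p'=p+v$ and $q'=q+v$ satisfy $f(q')-f(p')\ge2T(1-\vartheta)$. Hence $|F_\ell(q')-F_\ell(p')|\ge2T(1-\vartheta)$ for every $\ell$. Apply the identity
\[
|z-(1-t)z'-tz''|^2=(1-t)|z-z'|^2+t|z-z''|^2-t(1-t)|z'-z''|^2
\]
with $z=F_\ell((1-t)p'+tq')$, $z'=F_\ell(p')$, and $z''=F_\ell(q')$. It shows that, on the segment $[p',q']$, the map $F_\ell$ is within $T\sqrt{2\vartheta}$ of its affine interpolant. Since $T\sqrt{2\vartheta}+2r\le T/50$, every $F_\ell$ satisfies the hypothesis of Lemma~\ref{lem:steep}.

For $x\in\Omega$, let $x'\in\Omega$ be the point of $[p',q']$ with $x_1'=x_1$. Then $|x-x'|\le T/10$. For a unit $a$ on $\R^d$, put $S'(a)=(a(q')-a(p'))/(2T)$. We have
\[
|a(x)-a(x')|\le2\sqrt{1-|S'(a)|}\;|x-x'|.
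\]
This is trivial if $|S'(a)|<3/5$. Otherwise, Lemma~\ref{lem:steep} shows that $a$ is affine on $\Omega$, with a gradient $u$ such that $|u_1|\ge|S'(a)|$. The bound then follows from $|u|\le1$.

Let $\pi$ be the sum of the measures of all coordinates of the first layer. Then $\|\pi\|\le1$ and $\int|S'(a)|\,d\pi\ge1-\vartheta$. By the Cauchy--Schwarz inequality,
\[
|F_\ell(x)-F_\ell(x')|\le|F_1(x)-F_1(x')|\le T\sqrt\vartheta/5.
\]
Thus $|F_\ell(x)-A_\ell(x_1)|\le2T\sqrt\vartheta$ on $\Omega$ for some affine $1$-Lipschitz map $A_\ell:\R\to\R^{d_\ell}$.

For any unit $a$ on $\R^{d_\ell}$, the function $a(A_\ell(x_1))$ is affine plus $\theta\rho(x_1-b)$ with $|\theta|\le1$. Lemma~\ref{lem:shallow} and the choice of $\vartheta$ now give
\begin{equation}\label{eq:small}
|\eta(a\circ F_\ell)|\le0.26,\qquad|\eta(f)|\le0.01,\qquad\Lambda(f)\ge0.95.
\end{equation}

\emph{Step 2: the certificate cannot increase with depth.}
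Put $Q_\ell=|\Lambda(F_\ell)|$ for $\ell\ge1$, and $Q_0=1$. Let $\ell\ge2$. If $a$ is steep for $F_{\ell-1}$, let $u_a$ be the gradient given by Lemma~\ref{lem:steep}. That lemma and \eqref{eq:small} show that
\begin{equation}\label{eq:dichotomy}
\Lambda(a\circ F_{\ell-1})\le
\begin{cases}
u_a^\T\Lambda(F_{\ell-1})&\text{if $a$ is steep},\\
0.9&\text{otherwise}.
\end{cases}
\end{equation}
Units are closed under negation, so integration gives $\|\Lambda(F_\ell)\|_1\le\max\{Q_{\ell-1},0.9\}$. Lemma~\ref{lem:shallow} gives $\|\Lambda(F_1)\|_1\le1$. Since $Q_L\ge0.95$, downward induction yields
\[
0.95\le Q_\ell\le\|\Lambda(F_\ell)\|_1\le Q_{\ell-1},\qquad\ell=1,\dots,L.
\]
Hence $\delta_\ell:=Q_{\ell-1}-Q_\ell\ge0$, and $\Delta=\sum_\ell\delta_\ell\ge0$.

\emph{Step 3: one coordinate dominates in each layer.}
Signed permutations of the hidden coordinates preserve the class of units. So we may write $F_\ell=(g_\ell,F_\ell^\perp)$ with $\Lambda(g_\ell)=\|\Lambda(F_\ell)\|_\infty$ and $g_L=f$. From $|z|^2\le\|z\|_1\|z\|_\infty$ we get
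\begin{equation}\label{eq:dominant}
\Lambda(g_\ell)\ge Q_\ell^2/Q_{\ell-1}\ge\max\{Q_{\ell-1}-2\delta_\ell,\,0.9\},\qquad\|\Lambda(F_\ell^\perp)\|_1\le2\delta_\ell.
\end{equation}
In particular, $g:=g_1$ satisfies $\|g\|\le1\le\Lambda(g)+2\Delta$.

Let $\pi_\ell$ be the measure of the first coordinate of layer $\ell$. Since $\Lambda(g_\ell)\le Q_{\ell-1}\|\pi_\ell\|$, we have $1-\|\pi_\ell\|\le3\delta_\ell$. Thus $F_\ell^\perp$ is $3\delta_\ell$-Lipschitz.

For $\ell\ge2$, let $\theta_a$ be the first coordinate of $u_a$ if $a$ is steep for $F_{\ell-1}$, and let $\theta_a=-1$ otherwise. In both cases, \eqref{eq:dichotomy} and \eqref{eq:dominant} give
\[
Q_{\ell-1}-\Lambda(a\circ F_{\ell-1})\ge\tfrac1{40}(1-\theta_a)-2\delta_{\ell-1}.
\]
Indeed, the left side is at least $(1-\theta_a)\Lambda(g_{\ell-1})-2\delta_{\ell-1}$ for steep units, and at least $0.05$ for the others. Integrating and using \eqref{eq:dominant} once more,
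\begin{equation}\label{eq:theta}
\int(1-\theta_a)\,d\pi_\ell(a)\le80(\delta_\ell+\delta_{\ell-1}).
\end{equation}

\emph{Step 4: construction of $\psi$.}
For $\ell\ge2$, let $\phi_\ell(t)$ be the first coordinate of layer $\ell$ evaluated at $(t,F_{\ell-1}^\perp(o))$. Let $I_{\ell-1}$ be the interval of radius $T/10$ about $g_{\ell-1}(o)$. As a function of $t$, each unit $a$ has slope at least $\theta_a$ on $I_{\ell-1}$, and slope at least $\theta_a-1$ everywhere. With $k_\ell=83(\delta_\ell+\delta_{\ell-1})$, inequality \eqref{eq:theta} gives, almost everywhere,
\[
1-k_\ell\le\phi_\ell'\le1\ \text{ on }I_{\ell-1},\qquad-k_\ell\le\phi_\ell'\le1\ \text{ on }\R.
\]
Define $\psi_\ell$ by $\psi_\ell(g_{\ell-1}(o))=g_\ell(o)$, with $\psi_\ell'=1$ on $I_{\ell-1}$ and $\psi_\ell'=\rho(\phi_\ell')$ elsewhere. Then $\psi_\ell$ and $\phi_\ell$ agree at $g_{\ell-1}(o)$, and $|\psi_\ell'-\phi_\ell'|\le k_\ell$. Hence
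\[
|g_\ell(x)-\psi_\ell(g_{\ell-1}(x))|\le(3\delta_{\ell-1}+k_\ell)\,|x-o|.
\]
The composition $\psi=\psi_L\circ\cdots\circ\psi_2$ is nondecreasing and $1$-Lipschitz. Each $\psi_\ell$ translates $I_{\ell-1}$ onto the interval of the same radius about $g_\ell(o)$, so $\psi$ has slope one on $I_1\supset g(\Omega)$. Summing the errors gives $|f(x)-\psi(g(x))|\le169\Delta|x-o|$.
\end{proof}

\section{Proof of Lemma~\ref{lem:random}}\label{app:random}
\begin{proof}
Let the signs $\sigma_x$ be independent and uniform. All constants below depend only on $d$.

\emph{Step 1: spreading the neurons of $h^\star$.}
Let $O$ be a random rotation with a smooth density on $SO(d)$, supported where $\|O-I\|\le1/(10T)$ in operator norm. Put
\[
\tilde h(x):=\E_O\,h^\star\big(x^\circ+O(x-x^\circ)\big).
\]
Such a rotation about $x^\circ$ preserves $U$ and moves each point of $B(0,4T)$ by at most $1/2$. By \eqref{eq:hstar}, $\tilde h=0$ on $U$ and $\tilde h(x^-)<0$.

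Every rotated neuron of $H\circ\xi_i$ still vanishes at $0,e_1,\dots,e_d,p,o,q$. Its hyperplane passes within $2R$ of every $\zeta_{ij}$, and misses $B(\zeta_{kj},4R)$ for $k\ne i$. When normalized to have a unit weight vector, it therefore has $\eta_i=(-1)^i$ and $\eta_k=0$ for $k\ne i$. The term $i=0$ of $\tilde h$ is
\begin{equation}\label{eq:background}
\E_w\int_{-R}^R\frac1{2R}\,\rho\big(w^\T(x-x^\circ)-b\big)\,db,
\end{equation}
where $w=O^\T e_2$ has a smooth density on $\Sph^{d-1}$. These neurons also vanish at $x^-$.

\emph{Step 2: fitting the signs at no cost.}
Choose $\Psi\in C_c^\infty(-1,1)$ with $\Psi(0)=1$ and $\int t^k\Psi(t)\,dt=0$ for $0\le k<d$. Put $\Phi(x):=\E_w\Psi(w^\T x)$, so that $\Phi(0)=1$. For $|\theta|=1$, the density of $w^\T\theta$ is smooth on $[-\frac12,\frac12]$, with derivative bounds that are uniform in $\theta$. Expanding this density to order $d$ at the origin gives $|\Phi(x)|\le C|x|^{-d-1}$ for $|x|\ge2$. Fix $A\ge2$ such that $\sum_{k\in\Z^d\setminus\{0\}}|\Phi(Ak)|\le1/2$. For $\tau>0$, define
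\[
h_\sigma(x):=\tau\sum_{x'\in X}\sigma_{x'}\Phi\big(An(x-x')\big).
\]
Then $\tau/2\le\sigma_xh_\sigma(x)\le3\tau/2$ for every $x\in X$. Moreover,
\begin{gather*}
h_\sigma(x)=\E_w\int D(w,b)\,\rho\big(w^\T(x-x^\circ)-b\big)\,db,\\
D(w,b):=\tau(An)^2\sum_{x'\in X}\sigma_{x'}\Psi''\big(An(b-w^\T(x'-x^\circ))\big).
\end{gather*}
The density $D$ vanishes for $|b|\ge2$, and $\int D(w,b)\,db=0$ for each $w$.

For fixed $(w,b)$, the last sum has $O(n^{d-1})$ nonzero terms, since the corresponding points lie in a slab of width at most $2/n$. The sum is $O(n^{d+1})$-Lipschitz in $(w,b)$. Apply Hoeffding's inequality and a union bound over an $n^{-d-1}$-net of $\Sph^{d-1}\times[-2,2]$. With probability at least $3/4$,
\[
\sup|D|\le C\tau n^{(d+3)/2}\sqrt{\log n}.
\]
Choose $\tau\asymp n^{-(d+3)/2}(\log n)^{-1/2}$ so that the right side equals $1/(2R)$. On this event, adding $D$ to the density in \eqref{eq:background} keeps that density nonnegative and preserves its mass. Hence
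\[
g_\sigma:=\rho(x_1-T)+\eps(\tilde h+h_\sigma)
\]
satisfies $\|g_\sigma\|\le P^\star$ and $\eta_i(g_\sigma)=m_i$.

The values of $g_\sigma$ at $p$, $o$, $q$ are $0$, $T$, $2T$. It is $2$-Lipschitz, so it is positive on $\Omega$. Thus $S(f_\sigma)=1$ and $\eta_i(f_\sigma)=m_i$. Also $f_\sigma(x^-)=0$, and $f_\sigma=\eps\rho\circ h_\sigma$ on $U$. With probability at least $3/4$, at least a third of the signs are positive. When both events occur,
\[
\eps\tau/12\le W(f_\sigma)\le\eps\tau.
\]

\emph{Step 3: covering numbers.}
Let $1/M\le t\le4T$. Consider a function of bounded norm with at most $K$ neurons. Merge neurons with the same hyperplane, and absorb those whose hyperplanes miss $U$ into the affine part. Its restriction to $U$ is then a Lipschitz function of $O(K)$ bounded parameters, where the parameters carry the $\ell^1$ metric. These restrictions therefore have uniform covers of radius $t/100$ with log-cardinality $O(K\log(KM))$. Since the output weights have bounded $\ell^1$ norm, covering them in $\ell^1$ and the hyperplanes in the maximum norm improves this to $O(K\log M)$.

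By Lemma~\ref{lem:approx}, every $g$ with $\|g\|\le2$ is also within $t/100$ on $U$ of a function of bounded norm with $O(t^{-2d/(d+3)})$ neurons. The outer function $\psi$ may be clipped to $[0,4T]$ and restricted to a fixed bounded interval. Such $1$-Lipschitz functions have covers of radius $t/100$ with log-cardinality $O(1/t)$. Hence $\mathcal H_K$ has a uniform cover $\mathcal N_t$ of radius $t/20$ with
\begin{equation}\label{eq:entropy}
\log|\mathcal N_t|\le C\min\{K,t^{-\frac{2d}{d+3}}\}\log M+C/t.
\end{equation}

\emph{Step 4: chaining.}
Let $t$ range over the numbers $2^k/M\le4T$, $k\ge0$, and put $\Theta_t(s):=\min\{\rho(s-t),t\}$. For $s\in[0,4T]$ we have $s=\min\{s,1/M\}+\sum_t\Theta_t(s)$.

Given $\phi\in\mathcal H_K$, choose $\phi_t\in\mathcal N_t$ within $t/20$ of it. Then $\Theta_t(\phi(x))$ and $\Theta_t(\phi_t(x))$ differ by at most $t/20$, and both vanish unless $t<2\phi(x)$. These differences thus sum to at most $\phi(x)/5$. Since $|\sigma_x-\frac14|\le\frac54$,
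\[
\sum_{x\in X}\big(\sigma_x-\tfrac14\big)\phi(x)\le1+\sum_tZ_t+\frac14\sum_{x\in X}\phi(x),\qquad
Z_t:=\max_{\phi'\in\mathcal N_t}\sum_{x\in X}\big(\sigma_x-\tfrac14\big)\Theta_t(\phi'(x)).
\]
Therefore $M\mathcal E\le1+\sum_tZ_t$. For $0\le s\le t$,
\[
\E\exp\Big(\frac{(\sigma_x-1/4)s}{2t}\Big)\le\exp\Big(\frac{s^2}{8t^2}-\frac{s}{8t}\Big)\le1.
\]
Independence and Jensen's inequality give $\E Z_t\le2t\log|\mathcal N_t|$.

We now use \eqref{eq:entropy}. Since $d\ge4$, we have $2d/(d+3)>1$. The terms $t\min\{K,t^{-2d/(d+3)}\}$ therefore decay geometrically on both sides of $t=K^{-(d+3)/(2d)}$, and their sum is $O(K^{(d-3)/(2d)})$. There are $O(\log M)$ values of $t$, so
\[
\E\,\mathcal E\le CK^{\frac{d-3}{2d}}M^{-1}\log M.
\]
By Markov's inequality, $\mathcal E$ is at most four times this bound with probability at least $3/4$. This event and the two events of Step~2 occur together with positive probability, which proves the lemma.
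\end{proof}

\end{document}
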